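# The mixing set and the integer decomposition property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sets $\Theta$ of positive rational numbers such that every mixing set with capacities in $\Theta$ has the integer decomposition property. They are the divisible sets, the sets with two elements, and one exceptional family: the sets $\{\theta,2\theta,m\theta\}$ with $m\ge 3$ an odd integer. For divisible capacities and integer data we also prove the integer Carathéodory property, and we compute a decomposition with $O(n^2\log n)$ arithmetic operations, where $n$ is the number of integer variables.

**Keywords:** Mixing set, Integer Decomposition, Integer Carathéodory Property, Unimodular Transformations.

## 1 Introduction

Given rational numbers $\theta_i>0$ and $\beta_i$, $i=1,\dots,n$, consider the *mixing set*

$$M=\{(s,y)\in\mathbb R_+\times\mathbb Z^n \mid s+\theta_iy_i\ge\beta_i,\ i=1,\dots,n\}. \tag{1}$$

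The $\theta_i$ are its *capacities*, and they need not be distinct. Two numbers are *incomparable* if neither is an integer multiple of the other. A set of numbers is *divisible* if it contains no incomparable pair.

For equal capacities, $\operatorname{conv}(M)$ was described by Günlük and Pochet [10], and in an extended space by Miller and Wolsey [13]. Constantino, Miller and Van Vyve [7] treated two divisible capacities, and two arbitrary capacities with $s$ unrestricted in sign are treated in [16]. For any number of divisible capacities, Zhao and de Farias [15] gave a polynomial optimization algorithm, and Conforti, Di Summa and Wolsey [5] a compact extended formulation. Conforti and Zambelli [6] reduced this case to a shortest path problem through a unimodular transformation. For arbitrary capacities, optimization is NP-hard [8].

The construction in [6] presents $\operatorname{conv}(M)$ as a cone plus a linear image of a flow polytope. An integral flow of value $k$ in an acyclic network splits into $k$ paths, and it is natural to ask whether the mixing set behaves in the same way. We say that $M$ has the *integer decomposition property* if, for every positive integer $k$, every $(s,y)\in k\operatorname{conv}(M)$ with $y$ integral is a sum of $k$ points of $M$. In that case, $k$ copies of $M$ that enter a model only through their sum can be replaced by one scaled copy of $\operatorname{conv}(M)$, with $n$ integer variables instead of $kn$.

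For equal capacities, the property follows from the totally unimodular formulation in [4] and the theorem of Baum and Trotter [1]. The flow formulation does not settle the divisible case, since every integral polytope is an integral linear image of some flow polytope. In particular, the results of Gijswijt and Regts [9] on coordinate projections of totally unimodular systems do not apply to it. For integer knapsack polytopes, the property is known for divisible sizes [11] and for two sizes [12]. We know of no earlier study of it for mixing sets with different capacities.

**Theorem 1** *Let $\Theta$ be a nonempty set of positive rationals. Every mixing set with capacities in $\Theta$ has the integer decomposition property if and only if one of the following holds:*

*(i) $\Theta$ is divisible;*

*(ii) $|\Theta|=2$;*

*(iii) $\Theta=\{\theta,2\theta,m\theta\}$ for some $\theta>0$ and some odd integer $m\ge3$.*

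*Otherwise the property fails for some mixing set with capacities in $\Theta$ and some $k\le 8$.*

Thus the capacities $\{1,2,5\}$ guarantee the property, while $\{1,3,4\}$, $\{2,3,4\}$ and $\{2,3,6\}$ do not. The theorem allows any number of constraints and any rational right-hand sides; it does not classify individual mixing sets.

Section 2 proves case (i) in a stronger form. It uses the transformation of [6] and an exchange argument of a kind familiar from bin packing with divisible sizes [3]. Section 3 proves cases (ii) and (iii). There we encode flows by potentials, as is done for flows on surfaces [2], and apply the standard rounding for difference constraints (see [14]). Section 4 constructs counterexamples for all other sets of capacities.

## 2 Divisible capacities

Multiplying $s$ and all the data by the same positive number does not affect the integer decomposition property. In this section and the next we therefore assume that all $\theta_i$ and $\beta_i$ are integers.

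**Lemma 2** *If $(s,y)\in k\operatorname{conv}(M)$ and $y$ is integral, then $(Ks,Ky)$ is a sum of $Kk$ points of $M$ for some positive integer $K$.*

*Proof.* Write $(s,y)=\sum_h\lambda_h(s^h,y^h)$ with $(s^h,y^h)\in M$, $\lambda\ge0$ and $\sum_h\lambda_h=k$. Let $\mu$ be a vertex of the rational polytope $\{\mu\ge0\mid\sum_h\mu_h=k,\ \sum_h\mu_hy^h=y\}$ minimizing $\sum_h\mu_hs^h$. Choose $K$ so that $K\mu$ is integral. Take $K\mu_h$ copies of each point, and add $K(s-\sum_h\mu_hs^h)\ge0$ to the first coordinate of one copy. $\square$

**The transformed problem.** Assume now that $\theta_1|\theta_2|\cdots|\theta_n$. Put $c_0=1$ and $c_j=\theta_j$ for $j\ge1$, and put $b_i=\beta_{i+1}$ for $i<n$ and $b_n=0$. The unimodular substitution of [6],

$$s=\sum_{j=0}^nc_jx_j,\qquad y_i=-\sum_{j=i}^n\frac{c_j}{c_i}x_j,$$

identifies $M$ with the set $X$ of points $x\in\mathbb R\times\mathbb Z^n$ satisfying

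$$u_i(x):=\sum_{j=0}^ic_jx_j\ge b_i,\qquad i=0,\dots,n. \tag{2}$$

Let $X_j(\gamma)$ be the set of points $(x_0,\dots,x_j)\in\mathbb R\times\mathbb Z^j$ that satisfy (2) for $i\le j$, together with $u_j(x)\ge\gamma$. Thus $X=X_n(0)$.

Fix $j\ge1$ and integers $\gamma_1,\dots,\gamma_k$. A *split* of $x_j$ is a list of integers $t_1,\dots,t_k$ with sum $x_j$. Its *residuals* are the numbers $r_h=\gamma_h-c_jt_h$. It is *balanced* if any two residuals differ by at most $c_j$.

To obtain a balanced split, write $\gamma_h=c_jq_h+\rho_h$ with $0\le\rho_h<c_j$, and $x_j-\sum_hq_h=kd+e$ with $0\le e<k$. Set $t_h=q_h+d+1$ for $e$ indices with the largest $\rho_h$, and $t_h=q_h+d$ for the others.

**Lemma 3** *If $(x_0,\dots,x_j)\in\sum_hX_j(\gamma_h)$, then the residuals of every balanced split of $x_j$ satisfy*

$$(x_0,\dots,x_{j-1})\in\sum_hX_{j-1}(r_h). \tag{3}$$

*Proof.* The last coordinates of the summands form a split satisfying (3). Among all splits satisfying (3), choose one minimizing $\sum_hr_h^2$.

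Suppose that $r_h>r_g+c_j$, and let $\xi\in X_{j-1}(r_h)$ and $\xi'\in X_{j-1}(r_g)$ be the corresponding summands. If $u_{j-1}(\xi)-c_j\ge b_{j-1}$, move $c_j/c_{j-1}$ units of the last coordinate from $\xi$ to $\xi'$. Otherwise

$$u_{j-1}(\xi')\ge b_{j-1}>r_h-c_j,\qquad u_{j-1}(\xi)\ge r_h>r_g+c_j,$$

and we exchange $\xi$ and $\xi'$. In both cases (3) holds with $r_h-c_j$ and $r_g+c_j$ in place of $r_h$ and $r_g$, contradicting minimality. So the chosen split is balanced.

It remains to see that two balanced splits have the same residuals up to order. If their residual vectors $r,r'$ differ, then $r'_h\ge r_h+c_j$ and $r'_g\le r_g-c_j$ for some $h,g$. Balance forces $r'_h=r_g$ and $r'_g=r_h$. Exchange these two entries of $r'$ and repeat. $\square$

**Theorem 4** *Suppose that the data are integers and the capacities are divisible. Every $(s,y)\in k\operatorname{conv}(M)$ with $y$ integral is a sum of $k$ points of $M$ such that the distinct summands are affinely independent. If $s$ is an integer, the summands can be taken integral. The at most $n+2$ distinct summands and their multiplicities can be found with $O(n^2\log n)$ arithmetic operations, independently of $k$.*

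*Proof.* Let $x$ be the transformed point. We construct summands $x^1,\dots,x^k$, starting with $\gamma_h=0$ for all $h$. For $j=n,\dots,1$, take a balanced split $t$ of $x_j$ and set

$$x^h_j:=t_h,\qquad \gamma_h:=\max\{\gamma_h-c_jt_h,\ b_{j-1}\}.$$

At the end, let $\delta=x_0-\sum_h\gamma_h$.

By Lemma 2, $Kx$ is a sum of $Kk$ points of $X$ for some $K$. Moreover, $K$ copies of a balanced split of $x_j$ form a balanced split of $Kx_j$. Applying Lemma 3 to $Kx$ for $j=n,\dots,1$ therefore gives $Kx_0\ge K\sum_h\gamma_h$, so $\delta\ge0$.

Let $x_0^h$ be $\gamma_h$ plus a share of $\delta$. The shares are $\lfloor\delta/k\rfloor$ or $\lceil\delta/k\rceil$ if $\delta$ is an integer, and $\delta/k$ otherwise. By induction on $j$, the number $u_j(x^h)$ is at least the value that $\gamma_h$ had when $x^h_j$ was chosen, and that value is at least $b_j$. Hence $x^h\in X$.

Group the summands that agree in all coordinates chosen so far. Members of a group have the same $\gamma_h$, so ties can be broken in such a way that each coordinate divides at most one group, into two parts. This preserves the affine independence of the distinct partial vectors. Each step amounts to sorting at most $n+1$ groups. $\square$

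In the terminology of [9], Theorem 4 shows that $\operatorname{conv}(M)$ has the integer Carathéodory property.

## 3 Two capacities and the exceptional family

**Profiles.** For a multiset $S$ of $k$ integers and a positive integer $c$, let

$$F^c_S(x)=\sum_{s\in S}\left\lfloor\frac{s-x}{c}\right\rfloor,\qquad x\in\mathbb Z.$$

The difference $F^c_S(x)-F^c_S(x+1)$ counts the elements congruent to $x$ modulo $c$. Hermite's identity gives, for $c|a$,

$$F_S^c(x)=\sum_{i=0}^{a/c-1}F_S^a(x-ic),\qquad \sum_{s\in S}s=\sum_{x=1-c}^{0}F_S^c(x). \tag{4}$$

Thus $F^c_S$ determines, and is determined by, the residues of $S$ modulo $c$ and the sum of $S$.

A *$c$-profile* is a nonincreasing function $A:\mathbb Z\to\mathbb Z$ with $A(x+c)=A(x)-k$. A *lift* of $A$ is a multiset $S$ of $k$ integers with $F_S^c=A$. Lifts exist: read the residues from the differences of $A$, and then add a suitable multiple of $c$ to one element.

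**Lemma 5** *Let $A$ be a $c$-profile. If $A\ge F^c_S$, a lift of $A$ can be obtained by increasing elements of $S$. If $A\le F_S^c$, one can be obtained by decreasing elements of $S$.*

*Proof.* In the first case, suppose $A(x)>F_S^c(x)$. Let $x'\le x$ be largest such that $x'-1\equiv s\pmod c$ for some $s\in S$. Since $F^c_S$ is constant on $[x',x]$, we have $A(x')>F^c_S(x')$. Replacing $s$ by $s+1$ raises $F_S^c$ by one on the residue class of $x'$, and nowhere else. We repeat until $F^c_S=A$. In the second case, use the smallest $x'\ge x$ congruent to some $s\in S$, and replace $s$ by $s-1$. $\square$

Fix $k$ and $y\in\mathbb Z^n$. Let $f_k(y)$ be the least $s$ such that $(s,y)$ is a sum of $k$ points of $M$. For $c\in\Theta$, define the $c$-profile

$$A_c(x)=\max\left\{k\left\lfloor\frac{-x}{c}\right\rfloor,\ \max_{i:\,\theta_i=c}\left(k\left\lfloor\frac{\beta_i-x}{c}\right\rfloor-y_i\right)\right\}.$$

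Call a multiset $S$ of $k$ nonnegative integers *feasible* if $F_S^c\ge A_c$ for all $c\in\Theta$. This is equivalent to $\sum_{s\in S}\lceil(\beta_i-s)/\theta_i\rceil\le y_i$ for all $i$. As the data are integers, $f_k(y)$ is the least sum of a feasible multiset. By Lemma 2, the integer decomposition property follows once we show that

$$Kf_k(y)\le f_{Kk}(Ky)\qquad\text{for all positive integers }K. \tag{5}$$

**A flow problem on a cycle.** We treat cases (ii) and (iii) together.

- In case (ii), by Theorem 4 we may assume $\Theta=\{a,b\}$ with $a<b$ and $a\nmid b$. We put $c=1$ and $C\equiv-\infty$.
- In case (iii), we write $\Theta=\{c,a,b\}$ with $a=2c$ and $b=mc$, and put $C=A_c$.

In both cases $c$ divides $a$ and $b$. Let $A=A_a$, $B=A_b$, and let $t>0$ be the remainder of $b$ modulo $a$. For $G:\mathbb Z\to\mathbb Z$ with $G(x+a)=G(x)-k$, define

$$T_G(x)=\sum_{i=0}^{a/c-1}\max\{A(x-ic),G(x-ic)\},\qquad \Phi(G)=\sum_{x=1-c}^0\max\{C(x),T_G(x)\}.$$

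Let $\sigma_1\ge\dots\ge\sigma_k$ be the residues in $[0,b)$ of a lift of $B$, and let $V=B(0)\ge0$. The lifts of $B$ are the multisets $\{\sigma_h+v_hb\}$ with $v_h\in\mathbb Z$ and $\sum_hv_h=V$.

A *plan* is a pair $(j,Z)$, where $0\le j\le k$ and $Z$ is a multiset of $V+j$ integers. Let $R_j$ consist of $j$ zeros and $\sigma_{j+1},\dots,\sigma_k$. The *function of the plan* is

$$G(x)=F^a_{R_j}(x)+F^a_Z(x-b)-F^a_Z(x). \tag{6}$$

Each $z\in Z$ stands for a step from $z$ to $z+b$, but we do not require these steps to fit together.

**Lemma 6** *The function $G$ of any plan satisfies $f_k(y)\le\Phi(G)$.*

*Proof.* Form a digraph on the residues modulo $a$. It has a *long* arc $z\to z+b$ for each $z\in Z$. For each residue $x$, it has $(A(x)-G(x))^+$ *forward* arcs $x-1\to x$ and $(G(x)-A(x))^+$ *backward* arcs $x\to x-1$. By (6), the indegree of $x$ minus its outdegree is

$$A(x)-A(x+1)-|\{r\in R_j\mid r\equiv x \pmod a\}|.$$

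Hence the arcs decompose into closed walks and $k$ walks that lead from the elements $r_h$ of $R_j$ to the residues of a lift of $A$. We count the arcs of the closed walks as part of the first walk.

Suppose walk $h$ has $l_h$ long arcs, and $d_h$ more forward than backward arcs. Put $p_h=r_h+l_hb$ and $q_h=p_h+d_h$, and let $P=\{p_h\}$. By (4) and (6),

$$\sum_{i=0}^{a/c-1}G(x-ic)=F^c_{R_j}(x)+\frac{|Z|b}{c}=F^c_P(x),\qquad \sum_{x=1-a}^0G(x)=\sum_hp_h. \tag{7}$$

Since $\sum_hd_h=\sum_{x=1-a}^0(A(x)-G(x))$, the numbers $q_h$ have the sum, as well as the residues, of a lift of $A$. So they form one. Also, decreasing $p_h$ by $b-\sigma_h$ for $h\le j$ turns $P$ into a lift of $B$. Therefore $S=\{\max(p_h,q_h)\}$ is nonnegative and satisfies $F_S^a\ge A$ and $F^b_S\ge B$.

Long arcs preserve residues modulo $c$. Hence $\lfloor(q_h-x)/c\rfloor-\lfloor(p_h-x)/c\rfloor$ is the number of forward arcs of walk $h$ with head congruent to $x$ modulo $c$, minus the number of its backward arcs with such a tail. It follows from (7) that

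$$F_S^c(x)\le F^c_P(x)+\sum_{i=0}^{a/c-1}\big(A(x-ic)-G(x-ic)\big)^+=T_G(x).$$

In case (iii), use Lemma 5 to increase $S$ to a lift of $\max\{C,F_S^c\}$. In either case we have a feasible multiset, and by (4) its sum is at most $\Phi(G)$. $\square$

A plan is *reduced* if $j=0$, or if $\sigma_j>b-t$ and no element of $Z$ is congruent modulo $a$ to an integer in $[\sigma_j-b,-1]$.

**Lemma 7** *Some reduced plan has a function $G$ with $\Phi(G)\le f_k(y)$.*

*Proof.* Take a feasible multiset $S=\{s_h\}$ of least sum. By Lemma 5 there is a lift $\{w_h=\sigma_h+v_hb\}$ of $B$ with $w_h\le s_h$. Choose $S$ and the lift so as to minimize $\sum_h(-w_h)^+$. Note that moving a multiple of $a$ from one element of $S$ to another preserves $F^a_S$ and $F^c_S$.

Suppose $w_h\le-t$. Since $V\ge0$, some $v_g$ is positive. Move $b-t$ from $s_g$ to $s_h$, and move $b$ from $w_g$ to $w_h$. The elements of $S$ remain nonnegative and above those of the lift, which contradicts our choice. Hence $w_h<0$ implies $v_h=-1$ and $\sigma_h>b-t$.

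Suppose $w_h<0\le w_g$ and $\sigma_h<\sigma_g$. Exchanging $v_h$ with $v_g$, and $s_h$ with $s_g$, again contradicts our choice. So we may assume that the negative elements of the lift are $w_1,\dots,w_j$. Put

$$Z=\{\sigma_g+lb\mid g>j,\ 0\le l<v_g\}.$$

Then $(j,Z)$ is a plan.

Suppose that $j>0$ and that some $z=\sigma_g+lb\in Z$ is congruent modulo $a$ to $z'\in[w_j,-1]$. Put $d=z-z'$. Replace $(w_g,s_g)$ by $(z,\ s_j+d)$, and $(w_j,s_j)$ by $(w_j+(v_g-l)b,\ s_g-d)$. We have

$$0\le z\le s_j+d,\qquad 0\le w_j+(v_g-l)b\le w_g-d\le s_g-d,$$

so this also contradicts our choice. Thus the plan is reduced.

Finally, (6) telescopes to $G=F^a_W$, where $W=\{w_h^+\}$. Since $s_h\ge w_h^+$, we get $F^a_S\ge\max\{A,G\}$. By (4), $F_S^c\ge\max\{C,T_G\}$, and the sum of $S$ is at least $\Phi(G)$. $\square$

**Potentials.** Let $\nu(x)=|\{h\mid\sigma_h\ge x\}|$. We encode a plan by

$$H(x)=F_Z^a(x)-j\lfloor-x/a\rfloor,\qquad J=H(0)+j.$$

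For $-a<x<0$, the number of elements of $Z$ congruent to $x$ modulo $a$ is $H(x)-H(x+1)$. The number congruent to $0$ is $J-H(1)$. Hence a reduced plan satisfies

$$H(x+a)=H(x)-V,\qquad H(1-a)\ge\dots\ge H(0),\qquad J\ge\max\{H(0),H(1)\}, \tag{8}$$

$$J-H(0)\le\nu(b-t+1), \tag{9}$$

$$J-H(0)\le\nu(x)\quad\text{or}\quad H(x-b)=H(0),\qquad\text{for } b-a<x\le b. \tag{10}$$

Conversely, every integral solution of (8)–(10) encodes a plan, up to adding the same constant to $H$ and $J$.

We now express the function of this plan in terms of $H$ and $J$. Let $b-a<x\le b$, so that $\lfloor(b-x)/a\rfloor=0$. For $h\le j$, condition (9) shows that $\lfloor(\sigma_h-x)/a\rfloor$ is $-1$ if $\sigma_h<x$, and $0$ otherwise. So (6) becomes

$$G(x)=F^a_{R_0}(x)+(j-\nu(x))^++H(x-b)-H(x).$$

By (10) and $H(x-b)\ge H(0)$, this is

$$G(x)=F^a_{R_0}(x)+\max\{H(x-b),\ J-\nu(x)\}-H(x),\qquad b-a<x\le b. \tag{11}$$

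**Theorem 8** *In cases (ii) and (iii), every mixing set with capacities in $\Theta$ has the integer decomposition property.*

*Proof.* We prove (5). Passing from $(k,y)$ to $(Kk,Ky)$ multiplies $A,B,C,V,\nu$ and $F^a_{R_0}$ by $K$. Write $\widehat T$ and $\widehat\Phi$ for $T$ and $\Phi$ in the larger problem. Let $(H,J)$ encode the plan given by Lemma 7 for that problem, and let $G$ be its function.

For an integer $p$, put $p_u=\lfloor(p+u)/K\rfloor$ for $u=0,\dots,K-1$. Then $\sum_up_u=p$, and for integers $p,q,\alpha$,

$$p-q\le K\alpha\quad\Longrightarrow\quad p_u-q_u\le\alpha. \tag{12}$$

So each pair $(H_u,J_u)$ satisfies (8)–(10) for the original problem. Let $G_u$ be the function of the corresponding plan. By Lemmas 6 and 7, it suffices to show that

$$\sum_u\Phi(G_u)=\widehat\Phi(G). \tag{13}$$

Call a quantity *simple* if it equals $K\alpha+p-q$ in the larger problem and $\alpha+p_u-q_u$ in the $u$th rounded problem, for integers $\alpha,p,q$ that do not depend on $u$. The rounded values of a simple quantity add up to its value in the larger problem. Consider its maximum with a quantity that equals $K\alpha'$ in the larger problem and $\alpha'\in\mathbb Z$ in the rounded ones. By (12), a term attaining this maximum in the larger problem attains it for every $u$. So the maximum is simple too.

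Likewise, by (12), a term attaining the maximum in (11) for the larger problem attains it for every $u$. Thus $G(x)$ is simple for $b-a<x\le b$, and hence for all $x$. So is $\max\{A(x),G(x)\}$. In case (ii), $\Phi$ is a sum of these maxima, and (13) follows.

In case (iii) it is enough to show that

$$T_G(x)=\max\{A(x),G(x)\}+\max\{A(x-c),G(x-c)\}$$

is simple. Since $T_G(x+c)=T_G(x)-k$, we may assume $b-c<x\le b$. If one of the two maxima in $\widehat T_G(x)$ is attained by $KA$, we are done. Otherwise both are attained by $G$, and by every $G_u$.

Here $t=c$, so (8) and (9) show that the maximum in (11) at $x-c$ is $H(x-c-b)$. Since $m$ is odd, $a$ divides $b+c$. Hence $H(x-c-b)-H(x)$ equals $KV(b+c)/a$ in the larger problem, and $V(b+c)/a$ in the rounded ones. For a suitable integer $\alpha$ we obtain

$$
\begin{aligned}
\widehat T_G(x)&=K\alpha+\max\{H(x-b),\ J-K\nu(x)\}-H(x-c),\\
T_{G_u}(x)&=\alpha+\max\{H_u(x-b),\ J_u-\nu(x)\}-H_u(x-c).
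\end{aligned}
$$

By (12) this quantity is simple, which proves (13). $\square$

## 4 The remaining capacities

In this section $\Theta$ consists of three distinct positive integers, and a *class* is a residue class modulo one of them. A *pattern* is a list of $2k$ pairs $(z,x)$ of nonnegative integers. We call $z$ the *position* and $x$ the *height* of the pair. A *half* of the pattern is a list of $k$ pairs of nonnegative integers with the following properties.

- **(H1)** Its positions have half the sum of those of the pattern, and every class contains half as many of them.
- **(H2)** For every class and every integer $l\ge1$, if the pattern has $e$ pairs with position in the class and height at least $l$, then the half has at least $\lfloor e/2\rfloor$ such pairs.
- **(H3)** Its total height is at most half that of the pattern.
- **(H4)** None of its pairs is lexicographically smaller than the smallest pair of the pattern.

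A pattern is an *obstruction* if (H1) can be satisfied but no half exists. Notice that (H1) can be satisfied whenever each position is listed twice.

**Lemma 9** *If $\Theta$ has an obstruction with $2k$ pairs, then the integer decomposition property fails at $k$ for some mixing set with capacities in $\Theta$.*

*Proof.* Let $L$ be an integer larger than the total height. Let $Z$ be the multiset of positions, and $S$ the multiset of the numbers $z+x/L$. We use the notation $F^c_S(\beta)$ also for rational numbers.

Consider the set defined by $s\ge\min S$ and by one constraint $s+cy_{c,\beta}\ge\beta$, with $y_{c,\beta}\in\mathbb Z$, for each $c\in\Theta$ and $\beta\in\frac1L\mathbb Z\cap[0,c)$. After translating $s$, this is a mixing set. Put

$$\bar s=\tfrac12\sum_{s\in S}s,\qquad \bar y_{c,\beta}=-\left\lfloor\tfrac12F^c_S(\beta)\right\rfloor.$$

Then $(2\bar s,2\bar y)$ is a sum of $2k$ points of the set, so $(\bar s,\bar y)$ lies in $k$ times its convex hull.

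Suppose that $(\bar s,\bar y)$ is a sum of $k$ points of the set. Round their first coordinates down to $\frac1L\mathbb Z$, which preserves feasibility. Let $S'$ be the resulting multiset. Write its elements as $z'+x'/L$ with integers $z'$ and $0\le x'<L$, and let $Z'=\{z'\}$. We have

$$F^c_{S'}(\beta)\ge\left\lfloor\tfrac12F^c_S(\beta)\right\rfloor. \tag{14}$$

Since (H1) can be satisfied, $F_Z^c$ takes even values on the integers, and $\sum z$ is even. For integral $\beta$, (14) therefore reads $F^c_{Z'}\ge\frac12F^c_Z$. On the other hand, $\sum z'\le\bar s<\frac12\sum z+1$. By (4), it follows that $F^c_{Z'}=\frac12F^c_Z$. This gives (H1), and then (H3).

For integers $\rho$ and $1\le l<L$, the value $F^c_S(\rho+l/L)$ is $F_Z^c(\rho+1)$ plus the number of pairs with $z\equiv\rho\pmod c$ and $x\ge l$. The same holds for $S'$, so (14) gives (H2). Finally, $s\ge\min S$ gives (H4). We have found a half, a contradiction. $\square$

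Four obstructions will suffice.

**Lemma 10** *If none of $a,b,c$ divides the least common multiple of the other two, then $\{a,b,c\}$ has an obstruction with $k=3$.*

*Proof.* Let $P,Q,R$ be the three pairwise least common multiples, and let $N=\operatorname{lcm}(a,b,c)$. Each of $P,Q,R$ is at most $N/2$. List each of the positions $P-1$, $Q-1$, $R-1$ with heights $0$ and $1$.

In a half, each of the three classes of $-1$ contains two positions, one of them with positive height. The total height is at most $1$, so a single position lies in all three classes, and it is at least $N-1$. One of the other positions lies in two of the classes, so it is at least one of $P-1,Q-1,R-1$, say $R-1$. The positions then sum to at least $N+R-2>P+Q+R-3$, contrary to (H1). $\square$

**Lemma 11** *The set $\{a,b,c\}$ has an obstruction with $k=6$ in each of the following cases:*

*(a) $\gcd(a,c)$ and $\gcd(b,c)$ are incomparable;*

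*(b) $a=2$, $c$ is odd, $b|c$ and $3\le b<c$.*

*Proof.* We first find positions $z_{ij}$, for $i\in\{0,1\}$ and $j\in\{1,2,3\}$, with two properties. First, they form two rows according to their classes modulo $a$ and three columns according to their classes modulo $b$, and they are distinct modulo $c$. Second, when each is listed twice, (H1) forces the position congruent to $z_{ij}$ modulo $c$ to be congruent to it modulo $a$ and $b$ as well.

In case (a), put $a'=\gcd(a,c)$, $b'=\gcd(b,c)$ and $g=\gcd(a,b,c)$. The additive order of $b$ modulo $a'$ is $a'/g$, and that of $a$ modulo $b'$ is $b'/g$. These orders are coprime and at least $2$, so we may assume $b'/g\ge3$. Take $z_{ij}=ib+ja$. The residue modulo $a'$ distinguishes the rows, and the residue modulo $b'$ distinguishes the columns. As $a'$ and $b'$ divide $c$, both properties hold.

In case (b), arrange $0,1,2,b,b+1,b+2$ by parity and by residue modulo $b$. These numbers are smaller than $c$, so (H1) forces exactly these positions.

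Now list each position with the two heights shown below.

| | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $i=0$ | $0,\ 1$ | $1,\ 3$ | $0,\ 3$ |
| $i=1$ | $0,\ 2$ | $0,\ 2$ | $2,\ 3$ |

The heights $x_{ij}$ of a half sum to at most $8$. By (H2), row $0$ has two positive heights and a height at least $3$, and row $1$ has two heights at least $2$. So the rows have heights $\{3,1,0\}$ and $\{2,2,0\}$.

Also by (H2), column $j$ has a height at least $j$, and $x_{02}\ge1$, $x_{13}\ge2$. Hence $x_{03}=3$, $x_{02}=1$ and $x_{01}=0$. But then all three heights in row $1$ are positive, a contradiction. $\square$

**Lemma 12** *If $3\le a<b$ and $a\nmid b$, then $\{1,a,b\}$ has an obstruction with $k=6$.*

*Proof.* Let $t$ be the remainder of $b$ modulo $a$. If $a\ge4$, choose an integer $v\in[0,a)$ outside $\{0,t,a-t\}$, and let $w$ be the remainder of $v+t$ modulo $a$. If $a=3$, put $v=3-t$ and $w=3$. In both cases $0,t,v,w$ are distinct and smaller than $b$, and $w\equiv v+b\pmod a$. They are also distinct modulo $a$, except that $w\equiv0$ when $a=3$. Use the following pattern.

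| position | $0$ | $t$ | $b$ | $v$ | $w$ | $v+b$ |
|---|---|---|---|---|---|---|
| heights | $1,\ 2$ | $1,\ 2$ | $0,\ 2$ | $2,\ 3$ | $2,\ 3$ | $0,\ 3$ |

A half has total height at most $10$. By (H2) modulo $1$, it has five heights at least $1$, four at least $2$, and one at least $3$. So its heights are $3,2,2,2,1,0$. By (H1) modulo $b$, its positions arise from $0,0,t,v,v,w$ by two additions of $b$.

By (H2), the position of height $3$ is congruent to $v$ modulo $b$ and to $w$ modulo $a$. It is therefore $v+b$, which uses one addition. The class of $t$ modulo $a$ must contain two positions, so the other addition is made to a multiple of $a$. In particular, $t$ and $v$ are positions of the half.

The position $v$ is alone in its class modulo $a$, so it has height $2$. So does the only position congruent to $w$ modulo $b$. This leaves the heights $2,1,0$ for $t$ and the two multiples of $b$. By (H2) modulo $b$, one of these multiples has height $2$, and $t$ has height $1$. By (H4), the multiple of $b$ with height $0$ is not $0$, so it is $b$.

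The class of $t$ modulo $a$ now consists of $t$ and $b$, with heights $1$ and $0$. But (H2) requires a height at least $2$ in this class. $\square$

**Lemma 13** *If $p|q$, $2\le p<q$, $r\ge3$ and $\gcd(q,r)=1$, then $\{2p,2q,2r\}$ has an obstruction with $k=8$.*

*Proof.* Put $N=qr$, $d=q/p$ and $w=pr\lfloor d/2\rfloor$, so that $2r\le w\le N/2$. Let $(\rho_1,\rho_2,\rho_3,\rho_4)=(0,r,w,w+r)$ and $\kappa_1=1$. We choose $\kappa_2,\kappa_3\equiv1\pmod q$ such that

$$\rho_1\le\kappa_1<\rho_2\le\kappa_2<\rho_3<\rho_4\le\kappa_3<N. \tag{15}$$

If $r>q$, this is possible because $[r,w)$ and $[w+r,N)$ have length at least $r$. If $r<q$, take $\kappa_2=q+1$ and $\kappa_3=N-q+1$. Since $r\ge3$ and $(r,d)\ne(3,3)$, we have $r\lfloor d/2\rfloor\ge d+1$, so $w\ge q+p>\kappa_2$. Since $(q-2)(r-2)\ge2$, we have $\kappa_3\ge N/2+r\ge\rho_4$.

Let $z_{ij}$ be the remainder of $\kappa_j-\rho_i$ modulo $N$. Its class modulo $q$ depends only on $i$ and determines $i$. Its class modulo $r$ depends only on $j$ and determines $j$. It is congruent to $1$ modulo $p$ exactly when $i\in\{1,3\}$. Consider the lists

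$$
\begin{aligned}
D_0&:\quad(z_{11},1),\ (z_{22},2),\ (z_{33},0),\ (z_{43},2),\\
D_1&:\quad(z_{12},2),\ (z_{23},0),\ (z_{33},2),\ (z_{41},1).
\end{aligned}
$$

Their positions have the same residues modulo $q$, and the same residues modulo $r$. If the positions of $D_0$ sum to $\zeta$, those of $D_1$ sum to $\zeta+N$.

The pattern consists of $(2z,x)$ and $(2z+1,x)$ for each of these eight pairs $(z,x)$. Condition (H1) is satisfied by using $D_0$ for the even positions and $D_1$ for the odd ones.

Suppose a half exists. For each $e\in\{0,1\}$ it has four positions $2z_i+e$. They satisfy $z_i\equiv\kappa_{j(i)}-\rho_i\pmod N$, where $j(1),\dots,j(4)$ is an arrangement of $1,2,3,3$. As $z_i\ge0$, each $z_i-(\kappa_{j(i)}-\rho_i)$ is a nonnegative multiple of $N$. By (H1), these eight differences sum to $N$. So for one of the two parities they all vanish, and (15) forces $(j(1),\dots,j(4))=(1,2,3,3)$ there.

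By (H2) modulo $2r$, the pairs of each parity have total height at least $1+2+2$. By (H3), equality holds for both parities. For the parity just selected, $i=1$ therefore has height $1$, and $i=3,4$ have heights $0$ and $2$ in some order. By (H2) modulo $2q$, the height for $i=4$ is positive, so the height for $i=3$ is $0$. But (H2) modulo $2p$ requires a height at least $2$ for $i=1$ or $i=3$. $\square$

*Proof of Theorem 1.* Theorems 4 and 8 prove sufficiency.

Suppose that $\Theta$ satisfies none of (i)–(iii). Then it contains an incomparable pair and a third element. At most one number completes a given incomparable pair to a set of type (iii). Hence $\Theta$ contains a triple that is neither divisible nor of type (iii). Scale this triple to integers with greatest common divisor $1$. By Lemma 9, it suffices to find an obstruction for the triple or for a multiple of it.

If two of its pairwise greatest common divisors are incomparable, apply Lemma 11(a). Otherwise these three divisors form a chain. Any two of them are coprime, so two of them equal $1$. We may then name the triple $a,b,c$ so that $a<b$ and $c$ is coprime to $ab$. There are three cases.

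- The triple contains $1$. The other two elements are incomparable, and the smaller is not $2$, because the triple is not of type (iii). Apply Lemma 12.
- The triple does not contain $1$, and $a\nmid b$. No element divides the least common multiple of the other two. Apply Lemma 10.
- The triple does not contain $1$, and $a|b$. Apply Lemma 11(b) if $c=2$, and Lemma 13 if $c\ge3$.

In every case $k\le8$. $\square$

**Example.** We illustrate Lemma 10 with capacities proportional to $2,3,5$. Let $M$ have the nine constraints $s+\theta y_{\theta,\beta}\ge\beta$, for $\theta\in\{4,6,10\}$ and $\beta\in\{0,-1,-2\}$. Take the six points of $M$ with $s=10,11,18,19,28,29$ and $y$ as small as possible. Half of their sum lies in $3\operatorname{conv}(M)$. It has $s=115/2$ and the following integral values of $y_{\theta,\beta}$.

| | $\beta=0$ | $\beta=-1$ | $\beta=-2$ |
|---|---|---|---|
| $\theta=4$ | $-13$ | $-14$ | $-15$ |
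| $\theta=6$ | $-8$ | $-9$ | $-10$ |
| $\theta=10$ | $-4$ | $-5$ | $-6$ |

A decomposition would give a feasible multiset of three nonnegative integers with sum at most $57$. By (4), each row of the table forces a sum of at least $57$, with equality only if the residues modulo $\theta$ are $0,-1,-2$. Exactly one of the three integers would then be odd, and it would be congruent to $-1$ modulo $4$, $6$ and $10$. It would be at least $59$, which is impossible.

## References

[1] S. Baum and L.E. Trotter, Integer rounding and polyhedral decomposition for totally unimodular systems, in *Optimization and Operations Research*, Lecture Notes in Economics and Mathematical Systems **157**, Springer (1978), 15–23.

[2] E.W. Chambers, J. Erickson and A. Nayyeri, Homology flows, cohomology cuts, *SIAM Journal on Computing* **41** (2012), 1605–1634.

[3] E.G. Coffman, M.R. Garey and D.S. Johnson, Bin packing with divisible item sizes, *Journal of Complexity* **3** (1987), 406–428.

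[4] M. Conforti, M. Di Summa, F. Eisenbrand and L.A. Wolsey, Network formulations of mixed-integer programs, *Mathematics of Operations Research* **34** (2009), 194–209.

[5] M. Conforti, M. Di Summa and L.A. Wolsey, The mixing set with divisible capacities, *Proceedings of IPCO XIII* (2008), 435–449.

[6] M. Conforti and G. Zambelli, The mixing set with divisible capacities: a simple approach, *Operations Research Letters* **37** (2009), 379–383.

[7] M. Constantino, A.J. Miller and M. Van Vyve, Mixing MIR inequalities with two divisible coefficients, *Mathematical Programming* **123** (2010), 451–483.

[8] F. Eisenbrand and T. Rothvoss, New hardness results for Diophantine approximation, *Proceedings of APPROX* (2009), 98–110.

[9] D. Gijswijt and G. Regts, Polyhedra with the integer Carathéodory property, *Journal of Combinatorial Theory B* **102** (2012), 62–70.

[10] O. Günlük and Y. Pochet, Mixing mixed integer inequalities, *Mathematical Programming* **90** (2001), 429–457.

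[11] O. Marcotte, The cutting stock problem and integer rounding, *Mathematical Programming* **33** (1985), 82–92.

[12] S.T. McCormick, S.R. Smallwood and F.C.R. Spieksma, A polynomial algorithm for multiprocessor scheduling with two job lengths, *Mathematics of Operations Research* **26** (2001), 31–49.

[13] A. Miller and L.A. Wolsey, Tight formulations for some simple MIPs and convex objective IPs, *Mathematical Programming B* **98** (2003), 73–88.

[14] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[15] M. Zhao and I. de Farias, The mixing-MIR set with divisible capacities, *Mathematical Programming* **115** (2008), 73–103.

[16] Article on the facets of the mixing set with two arbitrary capacities and a free continuous variable, *Mathematical Programming*, doi:10.1007/s10107-011-0448-0.
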